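# A Short Regret Analysis of Hier-UCB, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender learns about a new user both by recommending items and by asking about key-terms, which are categories of items. Zuo et al. (CIKM 2022) charge regret for both actions. They state that their algorithm Hier-UCB has expected regret $O((|\mathcal K|+|\mathcal A_{k^*}|)\ln T)$ whenever its switching parameter satisfies $\gamma>\kappa+1$, where $\kappa$ is a ratio of reward gaps. We give a short, self-contained analysis that rests on two counts and one inequality. We also show that the published statement is false: an instance satisfying all its hypotheses has expected regret at least $\sqrt T$ for all large $T$. Our analysis proves the published inequality, with a smaller constant, almost surely for large $T$ under the published condition on $\gamma$. It proves it in expectation for every $T\ge2$ when also $\gamma>2\kappa-1$.

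## 1 Introduction

A recommender system with no history for a user must learn by interaction, and one question about a category can replace many poor recommendations. Questions also cost the user time. Zuo et al. [1] therefore treat questions and recommendations as actions of a single bandit problem. Their algorithm Hier-UCB optimistically selects a key-term and then one of its items. It skips the question when a *switching test* finds the item clearly better than the key-term. Their main result [1, Theorem 4.2] is a logarithmic regret bound that sums only over the key-terms and the items of the best key-term.

**Research challenges.** The proof in [1] has four cases. Its longest step, Lemma 4.1, bounds all questions about the best key-term by playing several coupled counters against each other in a proof by contradiction. A second difficulty is that the algorithm can *stall*: it selects a sub-optimal key-term, skips the question, and so learns nothing that would change its selection. The argument against stalling in [1] applies only while no confidence interval has ever failed.

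**Our contributions.** We charge each iteration to its first wrong selection. The only questions left to count are then those followed by the best item. In these iterations the two relevant counters rise together, so the lemma on coupled counters is not needed.

- We *bound the regret on every sample path* by two direct counts, treating key-terms and items alike, and we control stalls by one inequality.
- We *recover the published inequality* with a smaller constant (Theorem 3). Under the published condition on $\gamma$, it holds almost surely for large $T$. It holds in expectation for all $T\ge2$ if $\gamma$ also exceeds $2\kappa-1$, or if one radius in the test is changed.
- We *show that a correction is necessary* (Theorem 4). We do not prove the theorem exactly as printed, because it is false, even up to constant factors.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the whole proof of the upper bound. Section 5 gives the counterexample, and Section 6 concludes.

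## 2 Related Work

### 2.1 Conversational Preference Elicitation

Christakopoulou et al. [2] brought bandit methods to conversational recommendation. Zhang et al. [3] introduced contextual bandits with key-terms, which were developed further in [4, 5]. Those models ask questions on a prescribed schedule. The model and algorithm studied here are due to Zuo et al. [1], and we know of no other analysis of Hier-UCB. Two of our steps come from their proof: reading the test as a bound on a sum of radii, and comparing counters at the first stall.

### 2.2 Bandits with Hierarchy and Optimistic Analysis

Bouneffouf et al. [6] obtain bounds of a similar shape for a two-level UCB algorithm on clustered arms, which has no switching test. Counting plays by optimism follows Auer et al. [7]. Krishnamurthy [8] gives a recent account of how such proofs separate into a deterministic part and a concentration part. The integral estimate in our Lemma 2 is that of Lattimore and Szepesvári [9, Lemma 8.2], and we reprove it. Almost-sure regret bounds for index policies appear in Cowan and Katehakis [10]. Our counterexample uses the rotation argument of Dvoretzky and Motzkin [11].

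## 3 Problem Formulation

### 3.1 Stochastic Conversational Bandit

Let $\mathcal A$ be a finite set of items and $\mathcal K$ a finite set of key-terms. Each key-term $k$ has a nonempty set $\mathcal A_k\subseteq\mathcal A$ of items, and these sets may overlap. We call both items and key-terms *arms*. One arm is played per round, and playing a key-term means asking about it.

Each arm $i$ has an i.i.d. sequence of rewards in $[0,1]$ with mean $\mu_i$, independent of the other sequences. Its $n$-th play reveals the $n$-th term. Let $\bar X_{i,n}$ be the average of the first $n$ terms. We use the strong law of large numbers and Hoeffding's inequality [12]: for $x\ge0$, each of the events $\bar X_{i,n}-\mu_i\ge x$ and $\bar X_{i,n}-\mu_i\le -x$ has probability at most $e^{-2nx^2}$.

As in [1], the best key-term $k^*$ contains the best item $a^*$. Define

$$
\Delta_k=\mu_{k^*}-\mu_k,\qquad \Delta_a=\mu_{a^*}-\mu_a,\qquad \Delta_k^*=\max_{a\in\mathcal A_k}\mu_a-\mu_k,\qquad \kappa=\max_{k\ne k^*}\frac{\Delta_k^*}{\Delta_k},
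$$

with $\kappa=0$ if there is only one key-term. Our $\Delta_k$ is written $\tilde\Delta_k$ in [1]. Let

$$
\mathcal I=(\mathcal K\setminus\{k^*\})\cup(\mathcal A_{k^*}\setminus\{a^*\}).
$$

As is implicit in [1], we assume that $\Delta_i>0$ for $i\in\mathcal I$ and that $\Delta^*_{k^*}>0$. In particular, $a^*$ is a best arm. If $i_t$ is the arm played in round $t$, the regret and the expected regret are

$$
\mathcal R(T)=\sum_{t=1}^T(\mu_{a^*}-\mu_{i_t}),\qquad Reg(T)=\mathbb E[\mathcal R(T)].
$$

### 3.2 The Published Bound Revisited

Theorem 4.2 of [1] asserts that $\gamma>\kappa+1$ implies $Reg(T)\le C_0\ln T$, where

$$
C_0=6\Bigg[\sum_{k\ne k^*}\frac{\Delta_k^*+1}{\Delta_k^2}+\sum_{a\in\mathcal A_{k^*}\setminus\{a^*\}}\bigg(\frac{\Delta^*_{k^*}+\Delta_a+1}{\Delta_a^2}+\frac{(\gamma+1)^2(\Delta^*_{k^*}+1)}{(\Delta^*_{k^*})^2}\bigg)\Bigg].
$$

We read this with $T\ge2$ and $|\mathcal A_{k^*}|\ge2$, since otherwise the bound can be zero while the regret is positive. We also read it with all $\Delta_k^*\ge0$, which holds for the averaged and discounted key-term rewards considered in [1]. We will work with

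$$
C=6\Bigg[\sum_{i\in\mathcal I}\frac1{\Delta_i^2}+\frac{(\gamma+1)^2}{\Delta^*_{k^*}}+1\Bigg].
$$

Under this reading, $\gamma>\kappa+1$ gives $\gamma>1$, and $C\le C_0$ term by term. The final $1$ in $C$ is covered by $(\gamma+1)^2/(\Delta^*_{k^*})^2$. Our bounds in terms of $C$ need neither $|\mathcal A_{k^*}|\ge2$ nor $\Delta_k^*\ge0$ for $k\ne k^*$.

## 4 Algorithm & Theoretical Analysis

### 4.1 Hier-UCB

At the start of round $t$, let $T_i$ be the number of earlier plays of arm $i$ and let $\hat\mu_i$ be its empirical mean. Its radius $\rho_i$ and index $U_i$ are given by

$$
\ell_t=\tfrac32\ln t,\qquad \rho_i=\sqrt{\ell_t/T_i},\qquad U_i=\hat\mu_i+\rho_i .
$$

An unplayed arm has $\hat\mu_i=1$ and $\rho_i=\infty$. Hier-UCB repeats the following *iteration*, breaking ties by any fixed rule.

1. Select a key-term $k$ of largest index, and an item $a\in\mathcal A_k$ of largest index.
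2. Test whether $\hat\mu_a-\gamma\rho_a\ge\hat\mu_k+\gamma\rho_k$. If the test fails, spend one round playing $k$.
3. Spend one round playing $a$.

Step 1 is the rule described and analyzed in [1]. The pseudocode there multiplies item indices by weights $W_{a,k}$, which gives the same rule for binary weights. We let the algorithm run forever and evaluate its first $T$ rounds.

### 4.2 Regret Analysis

Assume $\gamma\ge1$. Call a round *good* if $|\hat\mu_i-\mu_i|\le\rho_i$ for every arm at its start, and *bad* otherwise. An iteration is good if its first round is good, and all its quantities are evaluated at the start of that round. A *stall* is a good iteration that selects some $k\ne k^*$ and passes the test.

Consider the iterations that start by round $T$. Each costs at most $2$. Let $S_T$ be the number of stalls among them, and let $B_T$ be the number of bad rounds up to $T$. We first count the good iterations that are not stalls.

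#### 4.2.1 Sub-optimal pair

If $(k,a)\ne(k^*,a^*)$, charge the iteration to $i=k$ when $k\ne k^*$, and to $i=a$ otherwise. Then $i\in\mathcal I$. This arm was preferred to $k^*$ or to $a^*$ respectively, whose index is at least its mean. Hence

$$
U_i\ge\mu_i+\Delta_i. \tag{1}
$$

The iteration is not a stall, so it plays $i$. Different iterations charged to $i$ therefore have different values of $T_i$. By (1), their number is at most

$$
N_i(T)=1+\#\big\{n\ge1:\ \bar X_{i,n}+\sqrt{\ell_T/n}\ge\mu_i+\Delta_i\big\}.
$$

#### 4.2.2 Optimal pair

A good iteration with $(k,a)=(k^*,a^*)$ costs nothing unless the test fails, in which case it costs $\Delta^*_{k^*}$. Each such failure plays both arms. After $n\ge1$ of them both radii are at most $\sqrt{\ell_T/n}$, so a further failure requires

$$
\Delta^*_{k^*}<(\gamma+1)(\rho_{a^*}+\rho_{k^*})\le2(\gamma+1)\sqrt{\ell_T/n}.
$$

There are thus at most $1+6(\gamma+1)^2\ln T/(\Delta^*_{k^*})^2$ such failures. Every iteration is now accounted for, and on every sample path

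$$
\mathcal R(T)\le 2S_T+2B_T+2\sum_{i\in\mathcal I}N_i(T)+1+\frac{6(\gamma+1)^2}{\Delta^*_{k^*}}\ln T. \tag{2}
$$

#### 4.2.3 Stalls

**Lemma 1.**

(a) *If $\gamma>2\kappa-1$, there are no stalls.*

(b) *If $\gamma>\kappa$, there are almost surely only finitely many stalls.*

(c) *If $\gamma>\kappa$ and the sets $\mathcal A_k$ are disjoint, then $B_T=0$ implies $S_T=0$.*

*Proof.* In a stall with pair $(k,a)$, both radii are finite and $U_k\ge U_{k^*}\ge\mu_k+\Delta_k$. The test gives

$$
\mu_a-(\gamma-1)\rho_a\ \ge\ \hat\mu_a-\gamma\rho_a\ \ge\ U_k+(\gamma-1)\rho_k\ \ge\ \mu_k+\Delta_k+(\gamma-1)\rho_k .
$$

Since $\mu_a-\mu_k\le\kappa\Delta_k$, it follows that

$$
(\gamma-1)(\rho_a+\rho_k)\le(\kappa-1)\Delta_k. \tag{3}
$$

Each part follows by inserting a lower bound on the radii.

(a) From $\mu_k+\Delta_k\le U_k\le\mu_k+2\rho_k$ we get $\rho_k\ge\Delta_k/2$. So (3) forces $\gamma\le2\kappa-1$.

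(b) Suppose that $\bar X_{k,n}\to\mu_k$ and that $k$ is selected in infinitely many stalls. If $T_k$ stays bounded, then $\rho_k\to\infty$. Otherwise $\hat\mu_k\to\mu_k$. In both cases $\rho_k=U_k-\hat\mu_k\ge\Delta_k-o(1)$ along these stalls, so (3) forces $\gamma\le\kappa$.

(c) Suppose $B_T=0$ and $S_T>0$, and consider the first stall. Every earlier play of $a$ came with a play of $k$, so $T_a\le T_k$. Then $\rho_a+\rho_k\ge2\rho_k\ge\Delta_k$, and (3) forces $\gamma\le\kappa$. ∎

#### 4.2.4 Overall regret

The remaining terms of (2) are those of ordinary UCB.

**Lemma 2.** *For $T\ge16$ and $i\in\mathcal I$, we have $\mathbb E[B_T]\le2\ln T$ and $\mathbb E[N_i(T)]\le3\ln T/\Delta_i^2$. Almost surely, $B_T=O(1)$ and $N_i(T)\le3\ln T/\Delta_i^2+O(1)$ as $T\to\infty$.*

*Proof.* By Hoeffding's inequality, the probability that $|\bar X_{j,n}-\mu_j|>\sqrt{\ell_t/n}$ for some $1\le n<t$ is at most $2t^{-2}$, for each arm $j$. Whether $j$ is played at all before round $t$ depends only on the other arms' reward sequences, so it is independent of this event. Hence

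$$
\Pr(t\text{ is bad})\le\frac2{t^2}\sum_j\Pr(j\text{ is played before round }t)\le\frac{2\min\{t-1,\ |\mathcal A|+|\mathcal K|\}}{t^2}.
$$

The sum over $t\le T$ is at most $2\ln T$. The sum over all $t$ is finite, so almost surely there are finitely many bad rounds.

Next, apply Hoeffding's inequality to each term of $N_i(T)$ and bound the sum of non-increasing terms by an integral:

$$
\mathbb E[N_i(T)]\le1+\int_0^\infty e^{-2(\Delta_i\sqrt x-\sqrt{\ell_T})_+^2}\,dx=1+\frac{\ell_T+\sqrt{\pi\ell_T/2}+1/2}{\Delta_i^2}\le\frac{2\ell_T}{\Delta_i^2}.
$$

The equality uses the substitution $u=\Delta_i\sqrt x-\sqrt{\ell_T}$. The last step uses $\Delta_i\le1$ and $\ell_T\ge4.15$.

Finally, almost surely $\bar X_{i,n}\le\mu_i+\Delta_i/4$ for all but finitely many $n$. Such an $n$ is counted in $N_i(T)$ only if $n\le16\ell_T/(9\Delta_i^2)\le3\ln T/\Delta_i^2$. ∎

**Theorem 3.** *Run Hier-UCB with $\gamma\ge1$.*

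(a) *If $\gamma>2\kappa-1$, then $Reg(T)\le C\ln T$ for every $T\ge2$.*

(b) *If $\gamma>\kappa$, then almost surely $\mathcal R(T)\le C\ln T$ for all sufficiently large $T$.*

(c) *If $\gamma>\kappa$ and the sets $\mathcal A_k$ are disjoint, then $\mathbb E[\mathcal R(T)\mathbf 1\{B_T=0\}]\le C\ln T$ for every $T\ge2$.*

*Proof.* For $2\le T\le16$ we have $\mathcal R(T)\le T\le6\ln T\le C\ln T$. For $T\ge16$, Lemma 2 and $4\ln T+1\le6\ln T$ show that the terms of (2) other than $2S_T$ have total expectation at most $C\ln T$. Parts (a) and (c) now follow from the same parts of Lemma 1. For (b), inequality (2) and the almost-sure parts of the two lemmas give $\mathcal R(T)\le(C-6)\ln T+O(1)$. ∎

**Remark.** The published condition $\gamma>\kappa+1$ implies the conditions on $\gamma$ in (b) and (c). Part (c) is the setting in which the argument of [1] against stalling is valid. The published condition also implies the condition in (a) when $\kappa\le2$. For larger $\kappa$ it suffices to double $\gamma$, which multiplies $C$ by at most $4$ and preserves the order $O((|\mathcal K|+|\mathcal A_{k^*}|)\ln T)$.

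**Remark.** One can instead keep $\gamma$ and replace $\rho_a$ by $\rho'=\max\{\rho_a,\rho_k\}$ in the test. Section 4.2.2 and inequality (3) then hold with $\rho'$ in place of the item's radius, while Section 4.2.1 and Lemma 2 are unchanged. A stall would have $\rho'+\rho_k\ge2\rho_k\ge\Delta_k$, so there are none when $\gamma>\kappa$. For this variant, the published hypothesis gives the published conclusion $Reg(T)\le C\ln T\le C_0\ln T$ for every $T\ge2$.

## 5 A Counterexample to the Published Statement

### 5.1 Setup

There are two key-terms, with disjoint item sets and binary weights.

- Key-term $1$ always pays $0.54$. It contains $a^*$, which always pays $1$, and $m=10^6$ *blank* items, which always pay $0$.
- Key-term $2$ has Bernoulli$(1/2)$ rewards. Its only item $b$ always pays $0.9$.

Here $k^*=1$ and $\kappa=0.4/0.04=10$. We take $\gamma=12>\kappa+1$, so all hypotheses of the published theorem hold, including those made explicit in Section 3.

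The idea is that a lucky start makes $T_b$ much larger than $T_2$. After that, a small upward deviation in the rewards of key-term $2$ keeps the algorithm on $b$.

### 5.2 Result

**Theorem 4.** *On this instance, $Reg(T)\ge\sqrt T$ for all sufficiently large $T$.*

*Proof.* Let $h(t)=(t-1)/2-(m+1)(\ell_t+1)$. Fix an integer $n_0\ge10^4$ such that $h(t)\ge10^8\ell_t$ for all $t\ge n_0$. Let $M$ be the least multiple of $100$ with $M\ge\ell_T/0.03^2$, and take $T$ large enough that $M\ge100n_0$.

*The event.* Let $E$ be the event that the reward sequence of key-term $2$ begins with $n_0$ ones, followed by a block of length $M$ that has mean exactly $0.51$ and whose every prefix has mean at least $0.51$. On $E$, we have $\bar X_{2,n}\ge0.51$ for all $n\le n_0+M$, and $\bar X_{2,n_0+M}\le0.52$.

Every binary block $x_1,\dots,x_M$ of mean $0.51$ has a rotation with the prefix property: start just after a minimum of the partial sums of $x_j-0.51$. Also, $0.51M$ is the mode of the Binomial$(M,0.51)$ law, so it has probability at least $1/(M+1)$ under that law. Therefore

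$$
\Pr(E)\ge\frac{2^{-n_0-M}}{M}\binom M{0.51M}\ge\frac{2^{-n_0}e^{-dM}}{M(M+1)},\qquad d=0.51\ln1.02+0.49\ln0.98<0.00021 .
$$

Since $M\le1667\ln T+100$, we get $\Pr(E)\ge T^{-0.4}$ for large $T$.

*The invariant.* We claim that on $E$, every iteration starting at a round $t\le T$ begins with

$$
U_2\ge0.542,\qquad T_2\le n_0+M,\qquad T_a\le\ell_t+1\ \text{ for all }a\in\mathcal A_1. \tag{4}
$$

This holds initially, and an increase in $t$ alone cannot break it. Assume (4) at the start of an iteration. At least half of the earlier rounds played items, so $T_b\ge h(t)$.

Suppose key-term $1$ is selected. Then $U_1\ge0.542$, so $T_1\le\ell_t/0.002^2=m\ell_t/4$. A blank item always fails the test, so the blank items have at most $T_1$ plays in total. One of them therefore has at most $\ell_t/4$ plays, and hence index at least $2$. The selected item $a$ also has index at least $2$, so $\rho_a\ge1$ and $T_a\le\ell_t$. Playing it preserves (4).

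Suppose key-term $2$ is selected. Only a play of that key-term could break (4). If $T_2<n_0$, its empirical mean is still $1$ after the play, so (4) is preserved. If $T_2\ge n_0$, then $t\ge n_0$, so $\rho_b\le10^{-4}$ and a failed test gives

$$
\hat\mu_2+12\rho_2>0.9-12\cdot10^{-4}=0.8988 .
$$

This rules out $T_2=n_0+M$, where the left side is at most $0.52+12\cdot0.03=0.88$. It also gives

$$
U_2=\frac{11\hat\mu_2+(\hat\mu_2+12\rho_2)}{12}>\frac{11\cdot0.51+0.8988}{12}=0.5424 .
$$

One more sample multiplies both $\hat\mu_2$ and $\rho_2$ by at least $T_2/(T_2+1)\ge0.9999$. So $U_2$ stays above $0.542$, and the claim follows.

*The regret.* Apply (4) to the last iteration that starts by round $T$. On $E$, item $b$ has by then been played at least $T/2-O(\ln T)$ times, at cost $0.1$ each. Hence $Reg(T)\ge T^{-0.4}\cdot T/30\ge\sqrt T$ for large $T$. ∎

The step of [1] that fails is its Eq. (15), which bounds by $O(1)$ the regret from switching at a sub-optimal key-term. Its derivation uses $T_a\le T_k$, and that comparison can be lost after an early confidence failure.

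## 6 Conclusion

Charging each iteration to its first wrong selection reduces the analysis of Hier-UCB to the pathwise bound (2) and the stall inequality (3). Under the published condition on $\gamma$, the published bound holds almost surely for large horizons but can fail in expectation. Doubling $\gamma$, or changing one radius in the test, restores it in expectation for every $T\ge2$. We have not determined the smallest $\gamma$ that guarantees logarithmic expected regret for the original test.
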